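\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\lc}{\lambda_c}

\begin{document}

\title{On the Existence of Capacity-Achieving Inputs\\ for Continuous Additive-Noise Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fahs and Abou-Faycal proved, under conditions on the noise density, that the capacity of the channel $Y=f(X)+N$ is finite and achieved when the input cost is super-logarithmic. We replace this sufficient condition by an exact criterion. We consider vector channels in which $f$ is continuous, the cost has compact sublevel sets, and the differential entropy of the noise and the entropy of its integer part are both finite.

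A finite capacity is achieved precisely for the budgets that do not exceed a critical value, beyond which the capacity is affine. A series that does not involve the noise decides whether the critical value is infinite. The criterion settles logarithmic costs, for which mutual information is not weakly continuous. It fails, for some cost, whenever the integer part of the noise has infinite entropy.

We also give a sharp growth condition on the cost under which, below the critical budget, the optimal law of $f(X)$ is unique even if the output law does not determine it.
\end{abstract}

\section{Introduction}

The study of a continuous channel usually begins by showing that some input maximizes the mutual information. Since the work of Smith~\cite{smith}, the standard method has been to prove that the feasible inputs form a compact set on which mutual information is continuous (see~\cite{fozunbal} for a general treatment). For additive noise and an average cost constraint, the closest results are the following.
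\begin{itemize}
\item In~\cite[Thm.~2]{FA16}, Fahs and Abou-Faycal consider the scalar channel $Y=f(X)+N$. They assume that the cost is non-decreasing in $|x|$ and grows faster than every multiple of $\ln|f(x)|$, and that the noise has a bounded, (piecewise) continuous Probability Density Function (PDF) and a finite super-logarithmic moment. They prove that the capacity is finite and achieved. Their later study of optimal inputs~\cite{FA18} rests on this theorem and keeps its growth conditions.
\item In~\cite{FA14}, the same authors find the optimal input explicitly for Cauchy noise and one particular logarithmic constraint. This case is not covered by~\cite{FA16}.
\item In~\cite[Prop.~1a]{shirokov}, Shirokov treats the noiseless problem of maximizing entropy under an energy constraint. He determines from the partition function when the supremum is finite and when it is attained, and shows that it is affine above a critical energy. The classical form of this effect is known as entropy loss~\cite{HT}.
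\end{itemize}

These results leave open which costs admit a capacity-achieving input. Take the scalar channel
\begin{equation}
Y=X+N \label{eq:lin}
\end{equation}
with Gaussian noise, under the constraint $\E[\cC_\beta(X)]\le A$, where $\beta\ge0$ and
\begin{equation}
\cC_\beta(x)=\ln\left(1+|x|/e\right)+\beta\ln\ln(e+|x|). \label{eq:cbeta}
\end{equation}
All these costs are asymptotic to $\ln|x|$, and for each of them mutual information is discontinuous on the feasible set when $A>0$. We show that the capacity is always finite, that it is achieved at every budget $A$ if $\beta\le2$, and that it is not achieved at any large budget if $\beta>2$. The threshold $\beta=2$ is the same for uniform, Gamma, Cauchy and alpha-stable noise.

Our main result, Theorem~\ref{th:main}, gives the general criterion. It holds for continuous $f$, for costs with compact sublevel sets, and for noise whose differential entropy and integer-part entropy are finite. The criterion is that of the noiseless problem in~\cite{shirokov}, applied to the cheapest input in each unit cube of the signal space, and we take its form from that work. The noiseless proof uses the explicit Gibbs form of the optimizer. No such form is available for a noisy channel, and estimating the capacity to within a constant does not tell whether it is achieved. We proceed instead in two steps:
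\begin{itemize}
\item[1-] We subtract a critical multiple of the average cost from the mutual information, and show that the difference is upper semi-continuous.
\item[2-] We use the optimality conditions to compare the unknown maximizer with the Gibbs weights. These weights bound the input probabilities from above, and their mean cost is controlled by the entropy of the quantized output.
\end{itemize}
The second step also gives a uniqueness theorem. It shows that injectivity of the map from input laws to output laws, stated in~\cite[Thm.~2]{FA16} to be necessary and sufficient for uniqueness, is not necessary.

Section~\ref{sc:sums} contains a preliminary theorem on the mutual information of sums. Section~\ref{sc:main} gives the model and the main theorem, and Section~\ref{sc:proofs} proves the supporting results. Section~\ref{sc:ext} shows that the conditions are sharp, and Section~\ref{sc:conc} concludes.

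\section{Mutual information of sums}
\label{sc:sums}

For $y\in\R^d$, let $|y|$ be the maximum norm, $|y|_1$ the $\ell_1$ norm, and $[y]\in\Z^d$ the vector of integer parts. The \emph{unit cubes} are the sets $\{y:[y]=k\}$. Let $N$ be a random vector in $\R^d$, and let $W_s$ be the law of $s+N$. If $S$ has law $\mu$ and is independent of $N$, we write $\mu W$ for the law of $S+N$, and
\[
I(\mu)=I(S;S+N)=\int D(W_s\|\mu W)\,d\mu(s).
\]
We use three standard properties of the relative entropy $D$~\cite{PW}. It is jointly lower semi-continuous under weak convergence. It satisfies the data processing inequality. For every law $Q$,
\begin{equation}
\int D(W_s\|Q)\,d\mu(s)=I(\mu)+D(\mu W\|Q). \label{eq:golden}
\end{equation}
For $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$, identity~\eqref{eq:golden} gives
\begin{equation}
I(\mu_\theta)=(1-\theta)\bigl[I(\mu_0)+D(\mu_0W\|\mu_\theta W)\bigr]
+\theta\bigl[I(\mu_1)+D(\mu_1W\|\mu_\theta W)\bigr]. \label{eq:mix}
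\end{equation}
In particular, $I$ is concave.

Let $P_k=\Pr([N]=k)$, and let $\bar p(z)=P_{[z]}$ be the histogram of the noise. We call $N$ \emph{admissible} if it has a PDF $p$ and
\[
\kappa=D(p\|\bar p)<\infty .
\]
If $H([N])<\infty$, then $\kappa=H([N])-h(N)$, and admissibility means that the differential entropy $h(N)$ is finite. Moreover, $\E\ln(1+|N|)<\infty$ implies $H([N])<\infty$, by comparison with the probabilities proportional to $(1+|k|)^{-d-1}$. Admissibility itself requires no moment: it holds whenever $\ln p$ is Lipschitz, since $p/\bar p$ is then bounded.

\begin{theorem}
\label{th:sums}
Let $N$ be admissible, and put $\kappa'=\kappa+d\ln(2e)$.
\begin{itemize}
\item[(a)] For every probability mass function $g$ on $\Z^d$ there is a law $R_g$ such that $s\mapsto D(W_s\|R_g)$ is finite and continuous on $\R^d$, and
\[
D(W_s\|R_g)\le\kappa'-\ln g_{[s]} .
\]
\item[(b)] If $\mu W=\nu W$, then $I(\mu)=I(\nu)$ in $[0,\infty]$.
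\end{itemize}
\end{theorem}

Part (b) is immediate when $I(\mu)=h(S+N)-h(N)$, but we need it also when both entropies are infinite. The following example explains the choice of hypothesis. Related results on sums with infinite entropy appear in~\cite{BC,GK}.

\begin{example}
\label{ex:adm}
Let $N$ have an arbitrary law, and let $S$ be uniform on a bounded Borel set $B$ of positive volume. If $I(S;S+N)<\infty$, then $N$ is admissible.

Indeed, $S+N$ has the PDF $q(y)=\Pr(N\in y-B)/\mathrm{vol}(B)$, and $D(W_s\|q)<\infty$ for some $s\in B$. In particular, $N$ has a PDF $p$. With $\rho=1+\mathrm{diam}(B)$,
\[
q(s+z)\le\Pr\bigl(|N-[z]|\le\rho\bigr)/\mathrm{vol}(B).
\]
The right side is integrable in $z$ and constant on unit cubes. Normalize it to a PDF $r$. Then $D(p\|r)<\infty$, and the chain rule gives $D(p\|r)=\kappa+D(\bar p\|r)\ge\kappa$.
\end{example}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sums}]
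(a) Let $\mathbf 1=(1,\dots,1)$, and let $R_g$ have the PDF
\[
r(y)=\sum_{k,j\in\Z^d}g_kP_j\,2^{-d}e^{-|y-k-j-\mathbf 1|_1}.
\]
Keeping only the term $k=[s]$, $j=[z]$ gives $r(s+z)\ge(2e)^{-d}g_{[s]}\,\bar p(z)$. Hence
\[
D(W_s\|R_g)=\int p(z)\ln\frac{p(z)}{r(s+z)}\,dz\le\kappa'-\ln g_{[s]},
\]
which is finite for at least one $s$. Since $|\ln r(y)-\ln r(y')|\le|y-y'|_1$, the integral is finite for every $s$ and is Lipschitz in $s$.

(b) Let $q$ be the common output PDF, and let $\phi(u)=u\ln u+1/e\ge0$. By Jensen's inequality, the function
\[
\iota_\mu(y)=\int\phi(p(y-s))\,d\mu(s)-\phi(q(y))=\int p(y-s)\ln\frac{p(y-s)}{q(y)}\,d\mu(s)
\]
is non-negative almost everywhere. The last integrand is at least $-q(y)/e$, so the order of integration may be exchanged, and $I(\mu)=\int\iota_\mu$.

Let $\chi_L(y)=\prod_{i}\mathrm{sinc}^2(y_i/L)$, where $\mathrm{sinc}\,u=(\sin u)/u$. This function is integrable, takes values in $[0,1]$, and is the characteristic function of a law carried by $[-2/L,2/L]^d$. The characteristic function of $N$ has no zero near the origin, so those of $\mu$ and $\nu$ agree near the origin. For all large $L$ we therefore have
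\[
b_L(z):=\int\chi_L(z+s)\,d\mu(s)=\int\chi_L(z+s)\,d\nu(s),\qquad z\in\R^d .
\]
By Tonelli's theorem,
\[
\int\chi_L\,\iota_\mu+\int\chi_L\,\phi(q)=\int\phi(p)\,b_L\le\int p\ln^+p+\frac1e\int\chi_L .
\]
The right side is finite, because $\bar p\le1$ gives $\ln^+p\le\ln^+(p/\bar p)$ and $\kappa<\infty$. The same identity holds for $\nu$, so $\int\chi_L\iota_\mu=\int\chi_L\iota_\nu$. Since $\chi_L\le1$ and $\chi_L\to1$ pointwise, Fatou's lemma shows that the two sides tend to $I(\mu)$ and $I(\nu)$ as $L\to\infty$.
\end{IEEEproof}

\section{Exact conditions for achievability of channel capacity}
\label{sc:main}

We consider the memoryless channel
\[
Y=f(X)+N,
\]
where $X\in\R^m$, $f:\R^m\to\R^d$, and $N$ is independent of $X$. For an input law $F$, let $Q_F$ be the output law and $I(F)=I(X;Y)=I(f(X);Y)$. Given a cost $\cC:\R^m\to[0,\infty]$ and a budget $A\in[0,\infty)$, put
\[
a(F)=\int\cC\,dF,\qquad \cP_A=\{F:a(F)\le A\},\qquad C(A)=\sup_{F\in\cP_A}I(F).
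\]
The capacity $C(A)$ is \emph{achieved} if the supremum is attained, and a maximizer is called \emph{optimal}. On the set $\cP$ of inputs with $a(F)<\infty$ we define
\[
J_\lambda(F)=I(F)-\lambda a(F),\qquad 0\le\lambda<\infty .
\]

\subsection*{Conditions}

The following are assumed from now on.
\begin{itemize}
\item[B1-] \underline{The cost:} the set $\{\cC\le t\}$ is compact for every finite $t$, and $\cC(x_0)=0$ for some $x_0$.
\item[B2-] \underline{The function $f$:} it is continuous.
\item[B3-] \underline{The noise:} it is admissible.
\end{itemize}
The second half of B1 is a normalization. Infinite values of the cost allow for peak constraints and closed input alphabets.

Condition B3 is necessary for a finite capacity at any $A>0$ as soon as $f(\{\cC<\infty\})$ has positive volume. In that case some compact set $f(\{\cC\le t\})$ has positive volume, and its uniform law is the image of a law on the compact set $\{\cC\le t\}$. If B3 fails, this input has infinite mutual information by Example~\ref{ex:adm}. Mixing it with the point mass $\delta_{x_0}$ gives $C(A)=\infty$ for all $A>0$.

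The criterion involves only the least cost of reaching each unit cube,
\[
c_k=\inf\{\cC(x):[f(x)]=k\},\qquad \Lambda=\{k\in\Z^d:c_k<\infty\}.
\]
With the convention $\inf\emptyset=\infty$, define
\[
Z(\lambda)=\sum_{k\in\Lambda}e^{-\lambda c_k},\qquad
\lc=\inf\{\lambda>0:Z(\lambda)<\infty\},\qquad
\Gamma=\sum_{k\in\Lambda}c_k\,e^{-\lc c_k},
\]
where $\Gamma$ is defined when $\lc<\infty$. None of these quantities depends on the noise. By B1 and B2, the number $n(t)=\#\{k:c_k\le t\}$ is finite. The inequalities $n(t)\le e^{\lambda t}Z(\lambda)$ and $Z(\lambda)\le\sum_{j\ge0}n(j+1)e^{-\lambda j}$ give
\begin{equation}
\lc=\limsup_{t\to\infty}\frac{\ln n(t)}{t}. \label{eq:count}
\end{equation}

\begin{theorem}
\label{th:main}
Assume B1--B3. If $\lc=\infty$, then $C(A)=\infty$ for every $A>0$. If $\lc<\infty$, the following hold.
\begin{itemize}
\item[1)] For every $A\ge0$,
\begin{equation}
C(A)=\lc A+\max_{F\in\cP_A}J_{\lc}(F)<\infty. \label{eq:formula}
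\end{equation}
\item[2)] There is $A^*\in[0,\infty]$ such that $C(A)$ is achieved if and only if $A\le A^*$. For $A\ge A^*$,
\[
C(A)=C(A^*)+\lc(A-A^*).
\]
\item[3)] If $H([N])<\infty$, then
\begin{equation}
A^*=\infty\quad\Longleftrightarrow\quad \lc=0\ \text{ or }\ \Gamma=\infty. \label{eq:crit}
\end{equation}
Without the assumption on $H([N])$, it remains true that $A^*=\infty$ if $\lc=0$, and that $A^*<\infty$ if $\lc>0$ and $\Gamma<\infty$.
\item[4)] All optimal inputs for a given budget have the same output law. They also give $f(X)$ the same law if $0<A<A^*$ and $\cC(x)\ge w(|f(x)|)-K$ for a constant $K$ and a non-decreasing $w:[0,\infty)\to[0,\infty)$ with
\begin{equation}
\int_1^\infty\frac{w(t)}{t^2}\,dt=\infty. \label{eq:lev}
\end{equation}
\end{itemize}
\end{theorem}

To compare with~\cite{FA16}, let $m=d=1$, and let $\cC$ and $|f|$ be finite, non-decreasing and unbounded functions of $|x|$. Then
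\[
\lc=\limsup_{|x|\to\infty}\frac{\ln|f(x)|}{\cC(x)} .
\]
This follows from~\eqref{eq:count}. On one hand $n(\cC(x))\ge|f(x)|-|f(0)|$ by continuity of $f$. On the other hand, if $\ell$ exceeds the right side, then $\cC(x)\le t$ implies $|f(x)|\le e^{\ell t}+\text{const}$. The super-logarithmic condition of~\cite{FA16} is therefore the case $\lc=0$. In that case Theorem~\ref{th:main} gives finiteness and achievability without any boundedness, continuity or moment assumption on the noise PDF. The main new case is $0<\lc<\infty$.

\begin{example}
\label{ex:beta}
For channel~\eqref{eq:lin} with the cost~\eqref{eq:cbeta}, we have $c_k=\ln|k|+\beta\ln\ln|k|+O(1)$. Thus $\lc=1$, and $\Gamma$ converges or diverges with $\sum_{k\ge2}k^{-1}(\ln k)^{1-\beta}$. For every noise with $h(N)$ and $H([N])$ finite, the capacity is achieved at all budgets if and only if $\beta\le2$. For such noise it is likewise achieved at all budgets under the costs $\ln(1+|x|)$ and $\ln(1+x^2)$.

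The critical budget can be zero. Let $\beta>1$, and let the noise have the PDF $p_\beta\propto e^{-\cC_\beta}$. It is admissible because $\cC_\beta$ is Lipschitz, and for $\beta>2$ it meets all the noise assumptions of~\cite{FA16}. The function $\cC_\beta$ is concave and increasing in $|x|$ and vanishes at $0$, so it is subadditive. Therefore
\begin{equation}
D(W_x\|W_0)=\E\bigl[\cC_\beta(x+N)-\cC_\beta(N)\bigr]\le\cC_\beta(x), \label{eq:shift}
\end{equation}
and~\eqref{eq:golden} gives $I(F)\le a(F)-D(Q_F\|W_0)$. By~\eqref{eq:formula}, $C(A)=A$. An optimal input would have $Q_F=W_0$, and hence $I(F)=0$ by Theorem~\ref{th:sums}(b). So this capacity is not achieved for any $A>0$.
\end{example}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
We use Theorems~\ref{th:set}--\ref{th:gamma}, which are proved in the next section independently of the present theorem. If $\lc=\infty$, apply Theorem~\ref{th:escape} to $F=\delta_{x_0}$. Assume now that $\lc<\infty$.

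\emph{Part 1.} By Theorems~\ref{th:set} and~\ref{th:usc}, $J_{\lc}$ attains a finite maximum $\Psi(A)$ on $\cP_A$. Every $F\in\cP_A$ satisfies
\begin{equation}
I(F)=J_{\lc}(F)+\lc a(F)\le\Psi(A)+\lc A. \label{eq:upper}
\end{equation}
Theorem~\ref{th:escape}, applied to a maximizer of $J_{\lc}$ on $\cP_A$, gives $C(A)\ge\Psi(A)+\lc A$.

\emph{Part 2.} If $\lc=0$, Part~1 shows that we may take $A^*=\infty$. Let $\lc>0$. By~\eqref{eq:upper}, an input is optimal if and only if it maximizes $J_{\lc}$ on $\cP_A$ and has $a(F)=A$.

Call an input \emph{critical} if it maximizes $J_{\lc}$ on all of $\cP$. Two critical inputs have the same output law, since otherwise their average would do better by~\eqref{eq:mix}. They then have the same mutual information by Theorem~\ref{th:sums}(b), and hence the same average cost. Let $A^*$ be this cost, and let $A^*=\infty$ if there is no critical input.

A maximizer $F$ of $J_{\lc}$ on $\cP_A$ with $a(F)<A$ is critical. Indeed, $J_{\lc}$ is concave, and for each $G\in\cP$ the mixture $(1-\theta)F+\theta G$ lies in $\cP_A$ for small $\theta$. If $A\le A^*$, every maximizer on $\cP_A$ therefore has cost $A$ and is optimal. If $A>A^*$, then $\Psi(A)=\Psi(A^*)$, and every maximizer on $\cP_A$ is critical. Its cost is $A^*<A$, so no input is optimal. The affine formula follows from~\eqref{eq:formula}.

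\emph{Part 3.} The function $C$ is finite and concave, and $C(A)-\lc A=\Psi(A)$ is non-decreasing. For $A>0$, the right derivative $\lambda_A$ of $C$ at $A$ is therefore finite and at least $\lc$. If $F$ is optimal for the budget $A$, then for all $G\in\cP$,
\begin{equation}
J_{\lambda_A}(G)\le C(a(G))-\lambda_Aa(G)\le C(A)-\lambda_AA\le J_{\lambda_A}(F). \label{eq:lagr}
\end{equation}
So Theorem~\ref{th:opt} applies to $F$ with $\lambda=\lambda_A$.

Suppose that $\lc>0$. Let $\{B_i\}$ be countably many non-empty Borel subsets of $\{\cC<\infty\}$ that cover $\{0<\cC<\infty\}$, and write $C_B=\sup\{I(G):G(B)=1\}$. Every finite $A$ with $0<A\le A^*$ is the cost of an optimal input $F$, so $A\le\sum_iF(B_i)\sup_{B_i}\cC$. Theorem~\ref{th:opt}(b) and $\lambda_A\ge\lc$ now give
\begin{equation}
A^*\le\sum_i\Bigl(\sup_{B_i}\cC\Bigr)\exp\Bigl(C_{B_i}-\lc\inf_{B_i}\cC\Bigr). \label{eq:cover}
\end{equation}
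Take for $B_i$ the non-empty sets among
\[
\{x:[f(x)]=k,\ c_k+j\le\cC(x)<c_k+j+1\},\qquad k\in\Lambda,\ j=0,1,\dots
\]
Each has $C_{B_i}\le\kappa'$ by~\eqref{eq:CB} below, so
\[
A^*\le e^{\kappa'}\sum_{k\in\Lambda}\sum_{j\ge0}(c_k+j+1)\,e^{-\lc(c_k+j)} .
\]
Since $Z(\lc)\le n(1)+\Gamma$, this is finite when $\Gamma<\infty$. Conversely, if $A^*<\infty$, then $\lc>0$ and a critical input exists. If also $H([N])<\infty$, Theorem~\ref{th:gamma} gives $\Gamma<\infty$.

\emph{Part 4.} Uniqueness of the optimal output is classical~\cite{kemperman} and follows from~\eqref{eq:mix}. Assume now the additional hypotheses. We claim that each optimal input satisfies, for some $K_1<\infty$ and $\epsilon>0$,
\begin{equation}
\Pr(|f(X)|\ge t)\le K_1e^{-\epsilon w(t)},\qquad t\ge0. \label{eq:tail}
\end{equation}
If $\Lambda$ is finite, then $f(X)$ is bounded and the claim is clear. Let $\Lambda$ be infinite, and suppose that $\lambda_A=\lc$. If $\lc=0$, then~\eqref{eq:lagr} makes $I$ bounded on $\cP$, which contradicts~\eqref{eq:fano} below. If $\lc>0$, then~\eqref{eq:lagr} makes the optimal input critical, which contradicts $A<A^*$. Hence $\lambda_A>\lc$, and Theorem~\ref{th:opt}(c) gives~\eqref{eq:tail}.

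We now use Levinson's gap theorem (\cite{levinson}; see~\cite[Thm.~7]{polt}): \emph{a finite signed measure $\sigma$ on $\R$ is zero if its Fourier transform vanishes on an interval and}
\[
\int_0^\infty\frac{\ln|\sigma|((t,\infty))}{1+t^2}\,dt=-\infty .
\]
Let $\mu$ and $\nu$ be the laws of $f(X)$ under two optimal inputs. Since $\mu W=\nu W$, their characteristic functions agree near the origin. For $|v|_1=1$, let $\sigma$ be the image of $\mu-\nu$ under $s\mapsto\langle v,s\rangle$. Its Fourier transform vanishes near $0$, and the integral diverges by~\eqref{eq:lev} and~\eqref{eq:tail}. So $\sigma=0$ for every $v$. The characteristic functions of $\mu$ and $\nu$ thus agree on every line through the origin, and $\mu=\nu$.
\end{IEEEproof}

\section{Proofs of the Theorems}
\label{sc:proofs}

Input laws carry the topology of weak convergence. For each $k\in\Lambda$ we fix a point $x^{(k)}$ with $[f(x^{(k)})]=k$ and $\cC(x^{(k)})\le c_k+1$.

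\subsection*{The feasible set}

\begin{theorem}
\label{th:set}
For every $A\ge0$, the set $\cP_A$ is non-empty, convex and compact.
\end{theorem}

\begin{IEEEproof}
The argument is that of~\cite[Thm.~3]{FA16}. The set contains $\delta_{x_0}$, and $a$ is affine. Each $F\in\cP_A$ puts mass at most $A/t$ outside the compact set $\{\cC\le t\}$, so $\cP_A$ is tight. It is closed because $\cC$ is non-negative and lower semi-continuous. Prokhorov's theorem gives compactness.
\end{IEEEproof}

\subsection*{Properties of the mutual information}

Recall that $C_B=\sup\{I(G):G(B)=1\}$. Identity~\eqref{eq:golden} and Theorem~\ref{th:sums}(a) with a uniform $g$ show that
\begin{equation}
C_B\le\kappa'+\ln n\quad\text{if $f(B)$ meets at most $n$ unit cubes.} \label{eq:CB}
\end{equation}
Taking Gibbs weights for $g$ gives the semi-continuity that we need.

\begin{theorem}
\label{th:usc}
If $\lc<\infty$, then $I$ is finite on $\cP$, and $J_{\lc}$ is upper semi-continuous on every $\cP_A$.
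\end{theorem}

\begin{IEEEproof}
Let $\lambda>\lc$. Put $g_k=e^{-\lambda c_k}/Z(\lambda)$ on $\Lambda$ and $g_k=0$ elsewhere. By Theorem~\ref{th:sums}(a), B1 and B2, the function
\[
\eta(x)=D(W_{f(x)}\|R_g)-\lambda\,\cC(x)\in[-\infty,\infty)
\]
is upper semi-continuous. Since $c_{[f(x)]}\le\cC(x)$, it is at most $\kappa'+\ln Z(\lambda)$. For $F\in\cP$, the integral of $D(W_{f(x)}\|R_g)$ is therefore finite. By~\eqref{eq:golden}, $I(F)$ is finite and
\[
J_\lambda(F)=\int\eta\,dF-D(Q_F\|R_g).
\]
The first term is upper semi-continuous in $F$ by the portmanteau theorem. The map $F\mapsto Q_F$ is weakly continuous, so the relative entropy is lower semi-continuous in $F$. Thus $J_\lambda$ is upper semi-continuous on $\cP$. On $\cP_A$ we have $|J_\lambda-J_{\lc}|\le(\lambda-\lc)A$, and a uniform limit of upper semi-continuous functions is upper semi-continuous.
\end{IEEEproof}

The next theorem shows that unused budget can always be converted into information at the rate $\lc$. The input used is a rare and expensive signal, as in the theory of capacity per unit cost~\cite{verdu} and in the proof of~\cite[Prop.~1a]{shirokov}.

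\begin{theorem}
\label{th:escape}
For every $F\in\cP_A$,
\[
C(A)\ge I(F)+\lc\,(A-a(F)),
\]
where $\lc=\infty$ is allowed and $\infty\cdot0=0$.
\end{theorem}

\begin{IEEEproof}
We may assume that $a(F)<A$. Let $G_t$ be uniform on the $n(t)$ points $x^{(k)}$ with $c_k\le t$, so that $a(G_t)\le t+1$. Fix $\epsilon\in(0,1)$ and an integer $\rho$ with $\Pr(|N|>\rho)\le\epsilon$. On the event $|N|\le\rho$, the output leaves at most $(2\rho+1)^d$ possible values of $[f(X)]$. Conditioning on whether this event occurs gives $H(X|Y)\le\ln2+d\ln(2\rho+1)+\epsilon\ln n(t)$ under $G_t$. Hence
\begin{equation}
I(G_t)\ge(1-\epsilon)\ln n(t)-\ln2-d\ln(2\rho+1). \label{eq:fano}
\end{equation}
Let $\theta=(A-a(F))/(t+1)$. For large $t$, the law $(1-\theta)F+\theta G_t$ belongs to $\cP_A$, and concavity gives $C(A)\ge(1-\theta)I(F)+\theta I(G_t)$. Take the upper limit as $t\to\infty$, use~\eqref{eq:count}, and let $\epsilon\to0$.
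\end{IEEEproof}

For $F=\delta_{x_0}$, the mixtures in this proof converge to $\delta_{x_0}$, while the upper limit of their mutual information is at least $\lc A$. So $I$ is discontinuous on $\cP_A$ whenever $\lc>0$ and $A>0$.

\subsection*{Properties of the maximizers}

Part (a) of the next theorem is the usual Kuhn--Tucker condition~\cite{smith,FA18}. Part (b) adapts the familiar fact that an optimal input of a discrete channel of capacity $C$ has no mass larger than $e^{-C}$.

\begin{theorem}
\label{th:opt}
Let $\lc<\infty$ and $\lambda\ge0$. Suppose that $F$ maximizes $J_\lambda$ on $\cP$, and put $\gamma=J_\lambda(F)$. Then $\gamma\ge0$, and the following hold.
\begin{itemize}
\item[(a)] $D(W_{f(x)}\|Q_F)\le\lambda\,\cC(x)+\gamma$ whenever $\cC(x)<\infty$, with equality for $F$-almost every $x$.
\item[(b)] $F(B)\le\exp\left(C_B-\lambda\inf_B\cC\right)$ for every non-empty Borel set $B\subseteq\{\cC<\infty\}$.
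\item[(c)] If $\lambda>\lc$, there are $K_0<\infty$ and $\epsilon>0$ such that $F(\cC\ge t)\le K_0e^{-\epsilon t}$ for all real $t$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
We have $\gamma\ge J_\lambda(\delta_{x_0})=0$.

(a) Let $F_\theta=(1-\theta)F+\theta\delta_x$ with $0<\theta<1$. By~\eqref{eq:mix},
\[
\gamma\ge J_\lambda(F_\theta)\ge(1-\theta)\gamma+\theta\bigl[D(W_{f(x)}\|Q_{F_\theta})-\lambda\,\cC(x)\bigr].
\]
So the bracket is at most $\gamma$. Letting $\theta\to0$ and using lower semi-continuity gives the inequality. Both of its sides have the finite $F$-integral $I(F)$, so equality holds $F$-almost everywhere.

(b) Let $F(B)>0$, and let $F_B$ be $F$ conditioned on $B$. Integrate the equality in (a) against $F_B$ and apply~\eqref{eq:golden}. Since $Q_{F_B}\le Q_F/F(B)$,
\[
\lambda a(F_B)+\gamma=I(F_B)+D(Q_{F_B}\|Q_F)\le C_B-\ln F(B).
\]
The left side is at least $\lambda\inf_B\cC$.

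(c) Choose $\lambda'$ with $\lc<\lambda'<\lambda$. By (b) and~\eqref{eq:CB}, for every integer $j\ge0$,
\[
F(j\le\cC<j+1)\le e^{\kappa'}n(j+1)e^{-\lambda j}\le e^{\kappa'+\lambda'}Z(\lambda')\,e^{-(\lambda-\lambda')j}.
\]
Summing over $j$ gives the claim with $\epsilon=\lambda-\lambda'$.
\end{IEEEproof}

A matching lower bound on the input probabilities cannot be expected, since an optimal input need not use every cube. The comparison in the other direction is made at the output.

\begin{theorem}
\label{th:gamma}
Let $0<\lc<\infty$ and $H([N])<\infty$. If $J_{\lc}$ has a maximizer on $\cP$, then $\Gamma<\infty$.
\end{theorem}

\begin{IEEEproof}
Let $X$ have the maximizing law $F$, and let $\gamma=J_{\lc}(F)$. For all $s,z\in\R^d$,
\begin{equation}
[s+z]-[s]-[z]\in\{0,1\}^d. \label{eq:carry}
\end{equation}
For $\lambda>\lc$, comparison with the probabilities $e^{-\lambda c_k}/Z(\lambda)$ gives $H([f(X)])\le\lambda a(F)+\ln Z(\lambda)$. By~\eqref{eq:carry},
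\[
H([Y])\le H([f(X)])+H([N])+d\ln2<\infty .
\]

Put $u(l)=-\ln\Pr([Y]=l)\in[0,\infty]$, and put $T_k=[f(x^{(k)})+N]$ for $k\in\Lambda$. The relative entropy of the law of $T_k$ with respect to that of $[Y]$ is $\E u(T_k)-H(T_k)$. By data processing and Theorem~\ref{th:opt}(a), it is at most $\lc(c_k+1)+\gamma$. Also $H(T_k)\le H([N])+d\ln2$ by~\eqref{eq:carry}. Hence
\[
\E u(T_k)\le\lc c_k+b,\qquad b=\lc+\gamma+H([N])+d\ln2 .
\]

Let $\psi(u)=(2+u)e^{-u}$ and $\psi(\infty)=0$. Since $\psi'(u)=-(1+u)e^{-u}$ and $\psi''(u)=ue^{-u}$, this function is decreasing and convex on $[0,\infty)$. Jensen's inequality and~\eqref{eq:carry} give
\[
\psi(\lc c_k+b)\le\E\,\psi(u(T_k))\le\sum_{\xi\in\{0,1\}^d}\E\,\psi\bigl(u(k+[N]+\xi)\bigr).
\]
We sum over $k\in\Lambda$. For fixed $[N]$ and $\xi$, the points $k+[N]+\xi$ are distinct. Therefore
\[
\lc e^{-b}\,\Gamma\le\sum_{k\in\Lambda}\psi(\lc c_k+b)\le2^d\sum_{l\in\Z^d}\psi(u(l))=2^d\bigl(2+H([Y])\bigr)<\infty .
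\]
\end{IEEEproof}

\section{Extensions}
\label{sc:ext}

\subsection*{Noise whose integer part has infinite entropy}

For admissible noise with $H([N])=\infty$, Theorem~\ref{th:main} decides whether $A^*$ is finite except when $0<\lc<\infty$ and $\Gamma=\infty$. In that case the answer depends on the noise.

\begin{theorem}
\label{th:sharp}
\begin{itemize}
\item[(a)] For every admissible $N$ in $\R^d$ with $H([N])=\infty$, the channel $Y=X+N$ has a finite cost, non-decreasing in $|x|$ and satisfying B1, for which $\lc=1$, $\Gamma=\infty$ and $A^*<\infty$.
\item[(b)] For every $\cC$ and $f$ satisfying B1 and B2 with $0<\lc<\infty$, there is an admissible noise with a bounded continuous PDF for which $A^*<\infty$.
\end{itemize}
\end{theorem}

Thus an admissible noise obeys criterion~\eqref{eq:crit} for all $f$ and $\cC$ if and only if $H([N])<\infty$. Similarly, the capacity is finite and achieved for all budgets and all admissible noises if and only if $\lc=0$.

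\begin{IEEEproof}
(a) For an integer $M\ge1$, let $V_M=[(N+M\mathbf1)/(2M)]$. This is a function of $[N]$, and $\Pr(V_M=0)\to1$. We have
\[
H([N]\,|\,V_M)\ge\sum_{k\in\Z^d\cap[-M,M)^d}P_k\ln\frac{\Pr(V_M=0)}{P_k}.
\]
The terms are non-negative, so Fatou's lemma gives $H([N]\,|\,V_M)\to\infty$. If $|X|\le M$, then given $V_M$ the output lies in a cube of side $4M$. Since $V_M$ is independent of $X$,
\begin{equation}
I(X;Y)\le I(X;Y|V_M)\le d\ln(4M)-h(N|V_M)=d\ln(4M)+\kappa-H([N]\,|\,V_M). \label{eq:peak}
\end{equation}

Let $M_0=3$, and choose integers $M_j\ge2M_{j-1}$ with $H([N]\,|\,V_{M_j})\ge j$. Let $\cC=0$ on $\{|x|\le M_0\}$, and let
\[
\cC=t_j:=\ln\bigl(M_j^d\ln M_j\bigr)\quad\text{on}\quad B_j=\{M_{j-1}<|x|\le M_j\},\qquad j\ge1 .
\]
Then $n(t)=(2M_j+1)^d$ for $t_j\le t<t_{j+1}$, so $\lc=1$ by~\eqref{eq:count}. At least $M_j^d$ cubes have $c_k=t_j$, so $\Gamma\ge\sum_jt_j/\ln M_j=\infty$. On the other hand, \eqref{eq:cover} and~\eqref{eq:peak} give
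\[
A^*\le\sum_{j\ge1}4^de^{\kappa-j}\,\frac{t_j}{\ln M_j}\le(d+1)\,4^de^{\kappa}\sum_{j\ge1}e^{-j}<\infty .
\]

(b) Choose a non-decreasing sequence $\sigma_j\ge1$ such that $|f|\le\sigma_j$ on $\{\cC\le j\}$. By~\eqref{eq:count}, $\ln n(j)\le(\lc+\alpha_j)j$ for some $\alpha_j\ge0$ tending to $0$. Let $L$ be a random positive integer whose tail $\epsilon_j=\Pr(L\ge j)$ satisfies $\lc\epsilon_j\ge\alpha_j+3(\ln j)/j$ for all large $j$. Such an $L$ exists because the right side tends to $0$. For large $j$,
\begin{equation}
(1-\epsilon_j)\ln n(j)\le\lc j-3\ln j. \label{eq:slow}
\end{equation}

Let $N=\sigma_LN_0$, where $N_0$ is a standard Gaussian vector independent of $L$. The PDF of $N$ is bounded and continuous. In law, $N$ is the sum of $N_0$ and an independent vector. So $I(S;S+N)\le I(S;S+N_0)<\infty$ for $S$ uniform on a cube, and $N$ is admissible by Example~\ref{ex:adm}.

Let $X$ take values in $B_j=\{j-1<\cC\le j\}$. We have $I(X;Y)\le I(X;Y|L)$. Given $L=l\ge j$, each coordinate is a Gaussian channel with signal-to-noise ratio at most $1$, so the information is at most $d$. Given $L=l<j$, the channel is a degraded version of the one with noise $N_0$. By~\eqref{eq:CB}, the information is then at most $\kappa_0'+\ln n(j)$, where $\kappa'_0$ is the constant $\kappa'$ of $N_0$. Hence
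\[
C_{B_j}\le d+\kappa_0'+(1-\epsilon_j)\ln n(j).
\]
Apply~\eqref{eq:cover} to the non-empty sets $B_j$. By~\eqref{eq:slow}, the $j$th term is $O(j^{-2})$, so $A^*<\infty$.
\end{IEEEproof}

We do not give a criterion for the remaining case. The next example shows that such a criterion would have to detect bounded changes of the cost, which~\eqref{eq:crit} does not.

\begin{example}
Consider channel~\eqref{eq:lin} with the noise PDF $p=p_2$ of Example~\ref{ex:beta}, and let $q=p*p$. Since
\[
\Pr(|N|\le1)\,p(|y|+1)\le q(y)\le2p(y/2),
\]
the function $\ln(q/p)$ is bounded. Both $\ln p$ and $\ln q$ are Lipschitz. So $D(W_x\|p)$ and $D(W_x\|q)$ are continuous in $x$, and their difference is bounded. The integrand in~\eqref{eq:shift} is at most $\cC_2(x)$ in absolute value, and dominated convergence shows that both functions are asymptotic to $\ln|x|$. Let $D_0=\min_xD(W_x\|q)$. The costs
\[
\cC'(x)=D(W_x\|p),\qquad\cC''(x)=D(W_x\|q)-D_0
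\]
satisfy B1, have $\lc=1$, and differ by a bounded function.

For $\cC'$, identity~\eqref{eq:golden} gives $J_1(F)=-D(Q_F\|p)$. So $\delta_0$ is critical and $A^*=0$.

For $\cC''$, it gives $J_1(F)=D_0-D(Q_F\|q)$. If $F$ is $p$ conditioned on $[-M,M]$, then $D(Q_F\|q)\le-\ln\Pr(|N|\le M)$, which tends to $0$. A critical input would therefore have the output PDF $q$. By Theorem~\ref{th:sums}(b), its mutual information would equal that of the input $p$, which is $\int D(W_x\|q)\,p(x)\,dx=\infty$. This contradicts Theorem~\ref{th:usc}, so $A^*=\infty$.
\end{example}

\subsection*{Sharpness of the uniqueness condition}

For $Y=X+N$ with admissible noise and the cost $|x|^r$, $r\ge1$, Theorem~\ref{th:main} gives a unique optimal input at every budget. No weaker growth condition than~\eqref{eq:lev} guarantees uniqueness for all the costs that satisfy it.

\begin{theorem}
\label{th:nonunique}
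Let $w:[0,\infty)\to[0,\infty)$ be non-decreasing with $\int_1^\infty w(t)t^{-2}dt<\infty$. For channel~\eqref{eq:lin} there are a noise with a bounded continuous PDF and finite moments of all orders, a cost $\cC(x)\ge w(|x|)-K$ satisfying B1 with $\lc=0$, and a budget $A>0$ with two distinct optimal inputs.
\end{theorem}

\begin{IEEEproof}
After adding $\sqrt t$ to $w$, we may assume that $w(t)\ge\sqrt t$. We build the noise by the classical product construction of Ingham~\cite{ingham}. Let $\tilde w(t)=2w(2t)$, and let $\tau_j=\inf\{t\ge1:\tilde w(t)\ge j\}$ for $j\ge1$. Then
\[
\sum_j\frac1{\tau_j}=\int_1^\infty\frac{\#\{j:\tau_j<t\}}{t^2}\,dt\le\int_1^\infty\frac{\tilde w(t)}{t^2}\,dt<\infty .
\]
The product $\prod_j\mathrm{sinc}^2(ex/\tau_j)$ is the characteristic function of a law carried by $[-\Omega,\Omega]$, where $\Omega=2e\sum_j1/\tau_j$. It vanishes only where one of its factors does. For $|x|\ge1$, each factor with $j\le\tilde w(|x|)$ is at most $e^{-2}$. Normalizing the product therefore gives an even, continuous, almost everywhere positive PDF $p$ with $p(x)\le K_1e^{-\tilde w(|x|)}$. Its Fourier transform vanishes outside $[-\Omega,\Omega]$. Let $N$ have the PDF $p$.

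The Fourier transform of $p^{\circ}(x)=p(x)(1+\cos3\Omega x)$ agrees with that of $p$ on $[-\Omega,\Omega]$. So $p$ and $p^\circ$ are distinct input PDFs with the same output PDF $q=p*p$. Both have the finite mutual information $I_0=h(q)-h(p)$.

We have $q(y)\le2\sup_{|z|\ge|y|/2}p(z)\le2K_1e^{-2w(|y|)}$. By symmetry, $|x+N|\ge|x|$ with probability at least $1/2$. Hence
\[
D(W_x\|q)=-h(N)-\E\ln q(x+N)\ge w(|x|)-h(N)-\ln(2K_1).
\]
The left side is lower semi-continuous in $x$, and its integral against either $p$ or $p^\circ$ is $I_0$. It therefore attains a finite minimum $D_0$. The cost $\cC(x)=D(W_x\|q)-D_0$ satisfies B1 and the required lower bound, and $\lc=0$ because $w(t)\ge\sqrt t$. Both inputs have average cost $A=I_0-D_0$, which is positive because $p$ has unbounded support. By~\eqref{eq:golden}, every $F\in\cP_A$ has $I(F)\le a(F)+D_0\le I_0$. So both inputs are optimal.
\end{IEEEproof}

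With this noise and the cost $x^2$, all the assumptions of~\cite[Thm.~2]{FA16} hold. Mixing $p$ and $p^\circ$ with $\delta_0$ shows that $F\mapsto Q_F$ is not injective on $\cP_A$ for any $A>0$. The optimal input is nevertheless unique by Theorem~\ref{th:main}. Injectivity is therefore sufficient for uniqueness but not necessary.

\section{Conclusion}
\label{sc:conc}

For additive-noise channels satisfying B1--B3, a finite capacity is achieved exactly up to a critical budget and is affine beyond it. When the integer part of the noise has finite entropy, the critical budget is infinite if and only if $\lc=0$ or $\Gamma=\infty$, and this entropy assumption cannot be weakened. The condition $\lc=0$, which reduces to the super-logarithmic condition of~\cite{FA16} in the setting of that paper, describes the costs for which every admissible noise has a finite and achieved capacity at every budget. Below the critical budget, the growth condition~\eqref{eq:lev} makes the optimal law of $f(X)$ unique, with no assumption on the zeros of the characteristic function of the noise.

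\end{document}
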